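# STEER: What a Reference Can Make a Schrödinger Bridge Sampler Output

Claude

*Autonomous unpublished manuscript*

## Abstract

A bridge sampler with an exact denoiser still makes an error when it is given finitely many steps. For Gaussian posteriors and commuting references, this error has a floor that no choice of color or schedule removes. We ask which laws the same sampler can be made to produce by changing only its reference. If the posterior is supported on $N$ generic points of $\mathbb R^d$, $d\ge2$, then every law on those points is a limit of outputs with $\lceil (N-1)/(d-1)\rceil+3$ steps. In particular, the floor is zero at a finite budget. Non-commuting references are essential. On a four-point posterior in the plane they have no floor at six steps, while the budget needed by commuting references is unbounded as the weights vary. Two-step sampling reduces to ellipsoid fitting and has a sharp threshold at $N=d^2/4$ random points. Up to $N\approx d^3/\ln^2d$ random points, we determine the number of steps needed to reach every law within a factor $O(\ln^2 d)$. At $N=d^2$ it is $O(\ln^2d)$ for general references and at least $d/2$ for commuting ones.

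## 1 Introduction

Bridge models for restoration [1] alternate two operations: they estimate the clean signal, and they take a step along a reference bridge pinned at that estimate. Fallah and Yang [2] recently gave a theory of how to choose the reference. They single out the references whose covariances commute, since these split into scalar modes. For Gaussian posteriors they prove that the reference has no effect in the limit of infinitely many steps. With $T$ steps its effect is narrow. The output has the correct mean and too little variance, and the best schedule loses $(4+o(1))P/T$ of the posterior variance $P$ of each mode.

Their sampler is well defined for any posterior and any matrix-valued covariance schedule. This suggests the converse of their invisibility principle:

> *With the exact denoiser and a fixed number of steps, which output laws can be produced by the choice of reference?*

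We answer this for finitely supported posteriors in general position. Finite supports arise, for example, whenever the prior is an empirical distribution. In this setting the reference has complete control over the output probabilities.

**Contributions.**

1. **A steering theorem (§3.1).** For generic atoms and arbitrary weights, every law on the support is reachable in $\lceil (N-1)/(d-1)\rceil+3$ steps. The budget does not depend on the accuracy.
2. **An unbounded cost of commutativity (§3.2).** A planar posterior with one common atom and three atoms of relative weight $\epsilon$ has no floor at six steps. Every commuting reference with at most $c\ln^{1/3}(1/\epsilon)$ steps retains half the squared Wasserstein error of the posterior mean.
3. **A two-step criterion (§3.3).** Removing the floor in two steps requires the atoms to lie on an ellipsoid centered at the posterior mean. Under nondegeneracy this is also sufficient. For the empirical law of Gaussian samples the threshold is $N=d^2/4$.
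4. **Nearly sharp step counts (§3.4).** Reaching every law takes at least about $2N/d^2$ steps, and about $N/d-d/2$ commuting steps. For Gaussian atoms, in a range of $N$ that extends almost to $d^3$, the first bound is attained up to $O(\ln^2d)$.

## 2 Related Work

**Reference design and finite-step floors.** The closest work is [2], from which we take the sampler and the commuting class. Sun, Poor and Zhang [3] also compute the leading terminal error for a Gaussian source. For general targets, discretization bounds decay polynomially in the number of steps [4, 5]. A modified sampler achieves polylogarithmic dependence on the accuracy [6]. In all these results the budget grows as the error tends to zero. We hold the sampler and the budget fixed.

**Matrix-valued schedules.** Liu, Li and Cheng [7] learn anisotropic schedules. Pang, Shen and Zhang [8] prove KL upper bounds that allow non-commuting schedules, and report a numerical gain from a rotating schedule. We know of no earlier separation that holds against every commuting schedule, in every basis. The coordinates we use are those of stochastic localization [9, 10].

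**Ellipsoid fitting.** The problem of passing a centered ellipsoid through random points goes back to Saunderson and coauthors [11]. Its threshold $d^2/4$ was proved by Misiakiewicz and Wen [12], and independently in [13, 14]. We use that theorem as an input. Our multi-step result needs ellipsoids that pass through some points and leave all others outside. We obtain them by adding random signs to the identity-perturbation construction of [15, 16, 17].

**Semi-discrete transport and parameter counting.** Tuning offsets so that each candidate wins with a prescribed probability is the variational principle of [18]. Our counting bound combines Dudley's packing argument [19] with o-minimality [20, 21], a combination also used for metric entropy in [22].

## 3 STEER: A Theory of Reachable Laws

### 3.1 Which Laws Can a Reference Reach?

Fix the observation $x_1$. Let the posterior $\mu$ of the clean signal $x_0$ have weights $p(x)>0$ on a set $\mathcal X\subset\mathbb R^d$ of $N$ atoms. Write $P$ for its covariance, and $|z|_G^2=z^\top Gz$.

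A *reference* is a process $dX_t=Q(t)^{1/2}dB_t$ with deterministic $Q(t)\succ0$, together with a grid $1=t_0>\dots>t_T=0$. It is *commuting* if the matrices $Q(t)$ commute. Put $A_i=\int_0^{t_i}Q$. The plug-in-mean sampler of [1, 2] starts from $s_0=x_1$ and iterates

$$
m_i=\mathbb E[x_0\mid X_{t_i}=s_i,\,x_1],\qquad
s_{i+1}\sim\mathcal N\big(m_i+A_{i+1}A_i^{-1}(s_i-m_i),\ A_{i+1}-A_{i+1}A_i^{-1}A_{i+1}\big).
$$

The expectation is under the reference bridge from $x_0\sim\mu$ to $x_1$, so $m_0$ is the posterior mean. The sampler makes $T$ denoiser calls and outputs $s_T=m_{T-1}$.

Let $\mathcal R_T$ be the weak closure of the set of output laws over all $T$-step references. We call its elements *reachable*. Define the *floor* and the *steering number* by

$$
\mathcal E_T=\min_{\nu\in\mathcal R_T}W_2^2(\nu,\mu),\qquad
T_*=\inf\{T:\ \mathcal R_T\text{ contains every law on }\mathcal X\}.
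$$

We write $\mathcal E_T^{\rm c}$ and $T_*^{\rm c}$ when only commuting references are allowed. Their common eigenbasis may be chosen freely.

Call $\mathcal X$ *generic* if $N\ge d+1$ and, for every forest on $\mathcal X$ with at most $d$ edges, the edge vectors are linearly independent. Almost every configuration of $N\ge d+1$ points is generic. In the plane the condition says that no two segments joining atoms are parallel.

**Theorem 1 (Steering).** *Let $d\ge2$ and let $\mathcal X$ be generic. For all weights $p$,*

$$
T_*\le\Big\lceil\frac{N-1}{d-1}\Big\rceil+3 .
$$

*In particular, $\mathcal E_T=0$ at this budget.*

Applied inside the affine hull, the theorem shows that five steps suffice for any $N\ge3$ affinely independent atoms.

The proof (App. A.2) uses the fact that the sampler treats its current mean as exact. After a very precise step, this mean differs from one atom by an exponentially small random residual. A further step, tilted by a comparably small angle, reads the residual and uses it to choose among $d$ atoms.

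### 3.2 Is Commutativity Free?

The construction changes direction at every step. The next result shows that this freedom matters even when the only goal is to recover the posterior.

**Theorem 2 (Unbounded cost of commutativity).** *Let $a_1,a_2,a_3\in\mathbb R^2$ be unit vectors at mutual angles of $120^\circ$. For $0<\epsilon<1$, let*

$$
\mu=\frac{\delta_0+\epsilon(\delta_{a_1}+\delta_{a_2}+\delta_{a_3})}{1+3\epsilon}.
$$

*There is an absolute constant $c>0$ such that*

$$
\mathcal E_6=0,\qquad\text{whereas}\qquad
\mathcal E_T^{\rm c}\ge\tfrac12\operatorname{tr}P\quad\text{for all }T\le c\ln^{1/3}(1/\epsilon).
$$

Returning the posterior mean already gives squared error $\operatorname{tr}P$. In the stated range, no commuting reference improves on this by more than a factor of two. A fixed eigenbasis can be aligned with one rare atom, and the sampler then loses most of the mass of the other two (App. A.3).

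### 3.3 Two Steps: The Optimal Color Is an Ellipsoid

Say that $G\succeq0$ *fits* $\mu$ if $|x-m_0|_G=1$ for every atom $x$.

**Theorem 3 (Two-step criterion).** *Suppose $\mathcal X$ affinely spans $\mathbb R^d$.*

*(a) If $\mathcal E_2=0$, then some $G\succeq0$ fits $\mu$.*

*(b) If some $G\succ0$ fits $\mu$, and the matrices $(x-m_0)(x-m_0)^\top$ are linearly independent, then $T_*=2$. Each law with full support on $\mathcal X$ is the limit, as $R\to\infty$, of the outputs for $Q\equiv(R^2G+RB)^{-1}$ and $t_1=\frac12$, with a suitable symmetric $B$.*

The color in (b) is asymptotically proportional to $G^{-1}$. The fitted ellipsoid thus takes the role that the covariance $P$ has in the Gaussian theory.

**Corollary 1 (Sharp threshold).** *Let $\mu$ be uniform on $N$ independent standard Gaussian vectors in $\mathbb R^d$, where $d\to\infty$ and $N/d^2\to\alpha\in(0,\infty)$. With probability tending to one, $T_*=2$ and $\mathcal E_2=0$ if $\alpha<1/4$, while $\mathcal E_2>0$ if $\alpha>1/4$.*

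Both results are proved in App. A.4.

### 3.4 Steps: The Cost of Steering

**Theorem 4 (Lower bounds).** *For every posterior with $N$ atoms in $\mathbb R^d$,*

$$
T_*\ge1+\frac{2(N-1)}{d(d+1)},\qquad
T_*^{\rm c}\ge1+\frac{N-1}{d}-\frac{d-1}{2}.
$$

Together with Theorem 1, this gives $T_*=\Theta(N)$ for generic atoms in each fixed dimension $d\ge2$. In high dimension, the first bound is nearly attained.

**Theorem 5 (Nearly optimal steering).** *There are absolute constants $c,C>0$ with the following property. Let $\mathcal X$ consist of $N$ independent standard Gaussian vectors in $\mathbb R^d$, where $d+1\le N\le cd^3/\ln^2d$. With probability $1-o(1)$ as $d\to\infty$,*

$$
T_*\le C\Big(1+\frac{N\ln^2d}{d^2}\Big)
$$

*simultaneously for Lebesgue-almost all weights $p$. The same probability bound holds for any weights fixed in advance.*

At $N=d^2$, Theorems 4 and 5 give $T_*=O(\ln^2d)$ and $T_*^{\rm c}\ge d/2$.

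The proof (App. A.5) sets aside a few pairs of atoms as relays. While the sampler is undecided within a pair, its mean sits at their midpoint. An ellipsoid centered there delivers mass to order $d^2/\ln^2d$ atoms and passes the remainder to the next pair.

## 4 Conclusion

On generic finite supports, the reference alone can remove the whole discretization error at a finite budget, and can replace the posterior weights by any others. Restricting to commuting references raises the required budget by an unbounded factor, already in the plane.

These results describe the design space and are not practical recipes. A zero floor is an infimum. The references depend on the posterior, hence on the observation, and those of Theorem 1 are extremely ill-conditioned. Theorem 4 bounds the cost of reaching every law, so our lower bounds for reaching $\mu$ itself are only those of §§3.2–3.3. We leave open the order of $T_*$ for $N\gg d^3$, and the reachable laws under a bound on the condition number.

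## A Appendix

### A.1 Overview

The proofs follow the order of the main text. Auxiliary symbols are local to each proof, and $c,C$ denote positive constants whose values may change. We use the following published facts.

**(S1) Concentration.** We use the standard bounds on extreme singular values of sub-Gaussian matrices, the Hanson–Wright and Hoeffding inequalities, and concentration on the sphere [23]. We also use matrix Hoeffding [24, Thm 1.3]. If $\eta_j$ are independent and centered with $|\eta_j|\le b$, and $D_j$ are fixed symmetric $d\times d$ matrices, then
$$\mathbb P\Big(\big\|\textstyle\sum\eta_jD_j\big\|\ge t\Big)\le2d\exp\Big(-t^2\big/\big(8b^2\|\textstyle\sum D_j^2\|\big)\Big).$$

**(S2) Kernel Gram matrix** [17, Lemma 2.1]. Let $\theta_1,\dots,\theta_n$ be independent and uniform on $S^{d-1}$, and let $\Theta_{jl}=(\theta_j\cdot\theta_l)^2$. For each $\beta\ge1$, with probability at least $1-n^{-\beta}-2e^{-cn}$,
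$$\|\Theta-\mathbb E\Theta\|\le C/d+C_\beta(\sqrt n/d+n/d^2).$$
Here $\mathbb E\Theta\succeq(1-1/d)I$.

**(S3) Ellipsoid fitting** [12, Thms 1.2–1.3]. Let $y_1,\dots,y_n$ be independent standard Gaussian vectors in $\mathbb R^d$, with $n/d^2\to\alpha$. The following hold with probability tending to one. If $\alpha>1/4$, no $S\succeq0$ satisfies $y_j^\top Sy_j=d$ for all $j$. If $\alpha<1/4$, there is such an $S$ with spectrum in a compact subinterval of $(0,\infty)$ depending only on $\alpha$.

**(S4) Anti-concentration** [25]. If $y$ is standard Gaussian and $M$ is symmetric with $\|M\|_F=1$, then $\mathbb P(|y^\top My|\le t)\le C\sqrt t$.

**(S5) Counting traces** [20; 21, Thm 1.1]. A family of sets that is definable in the real field with exponentiation, and is indexed by $q$ real parameters, cuts out $O(n^q)$ distinct subsets of any $n$-point set. The implied constant depends only on the family.

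### A.2 Proofs for Section 3.1 (Steering)

**Lemma 1 (The sampler in log-weights).** *Put $\Delta_i=A_i^{-1}-A_{i-1}^{-1}$ for $1\le i<T$. Then $m_i$ is the mean of the law on $\mathcal X$ proportional to $e^{L_i}$, where $L_0=\ln p$ and*

$$
L_i(x)=L_{i-1}(x)-\tfrac12|x-m_{i-1}|_{\Delta_i}^2+g_i\cdot x, \tag{1}
$$

*with independent $g_i\sim\mathcal N(0,\Delta_i)$. Every sequence of increments $\Delta_1,\dots,\Delta_{T-1}\succeq0$ gives an output law in $\mathcal R_T$. For a commuting reference, the increments are diagonal in one orthonormal basis.*

*Proof.* Given $x_0=x$ and $x_1$, the bridge density at $s_i$ is
$$\mathcal N(s_i;x,A_i)\,\mathcal N(x_1;s_i,A_0-A_i)\big/\mathcal N(x_1;x,A_0).$$
As a function of $x$ this is proportional to $\exp(Y_i\cdot x-\frac12|x|^2_{\Delta_1+\dots+\Delta_i})$, where $Y_i=A_i^{-1}s_i-A_0^{-1}x_1$. Multiplying the update for $s_i$ by $A_i^{-1}$ gives $Y_i=Y_{i-1}+\Delta_im_{i-1}+g_i$. This proves (1), up to terms independent of $x$.

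Positive definite increments are realized by $A_i=(I+\Delta_1+\dots+\Delta_i)^{-1}$ for $i<T$, with $A_T=0$ and piecewise constant $Q$. Semidefinite increments are limits of these. Indeed, writing $g_i=\Delta_i^{1/2}\xi_i$ with standard Gaussian $\xi_i$ makes the output continuous in the increments. The last claim is simultaneous diagonalization. ∎

**Lemma 2 (A precise rank-one step).** *Fix some increments, with resulting state $(L,m)$. Append the increment $R^2uu^\top$, with resulting state $(L',m')$. For atoms $a\ne b$, put $t=e^{L'(b)-L'(a)}$.*

1. *On the event that $a$ uniquely minimizes $|u\cdot(x-m)|$ over $\mathcal X$, we have $m'\to a$ as $R\to\infty$.*
2. *If in addition $b$ is the unique minimizer over $\mathcal X\setminus\{a\}$, then $t\to0$ and $(m'-a)/t\to b-a$.*
3. *If $u\cdot(b-a)\ne0$, then $\ln t$ has a density bounded by $1/(R|u\cdot(b-a)|)$.*

*Proof.* By (1), $L'(x)=L(x)-\frac12R^2(u\cdot(x-m))^2+R\xi\,u\cdot x$, with $\xi$ an independent standard normal. The quadratic term dominates, which gives the first two claims. Given the past, $\ln t$ is normal with standard deviation $R|u\cdot(b-a)|$. ∎

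For a law $\nu$ on $\mathcal X$, an atom $o$, and a set $U\subseteq\mathcal X\setminus\{o\}$, let $\nu_U$ be the law obtained by moving the mass of $U$ to $o$.

**Lemma 3 (Delivery).** *Let $d\ge2$, let $\mathcal X$ be generic, and let $\nu$ have full support. If $\nu_U\in\mathcal R_T$, then $\nu\in\mathcal R_{T+1+\lceil|U|/(d-1)\rceil}$.*

*Proof.* We work with sequences of increment lists of a common length. All limits are along the sequence, whose index we suppress. Let $m$ be the output, and let $E$ be the event that $o$ is the atom nearest to $m$. For an atom $b\ne o$, call the sequence *primed for $(U,b)$* if the law of $m$ tends to $\nu_U$ and there are random variables $t>0$ such that:

- (a) on $E$, $t\to0$ and $(m-o)/t\to b-o$ in probability;
- (b) $\ln t$ has a density whose supremum tends to zero.

**Step 1 (priming).** Fix any $b\ne o$. No three atoms are collinear. So there is a vector $u$, nearly orthogonal to $b-o$, such that $x\mapsto u\cdot x$ is injective on $\mathcal X$ and $b$ is the unique nearest neighbor of $o$ in this projection.

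Take a sequence whose output laws tend to $\nu_U$. With probability tending to one, the atom nearest to $m$ is also the nearest in projection, and on $E$ the second nearest is $b$. Append $R^2uu^\top$, choosing $R$ sufficiently large for each member of the sequence. By Lemma 2, the new sequence is primed for $(U,b)$.

**Step 2 (one batch).** Suppose the sequence is primed for $(U,b)$. Let $\mathcal B=\{a_1,\dots,a_r\}\subseteq U\setminus\{b\}$, with $1\le r\le d-1$. We show that one more increment primes it for $(U\setminus\mathcal B,a_1)$.

Suppose distinct atoms $x,y$ are not both in $\mathcal B\cup\{o\}$. Then the edges $oa_1,\dots,oa_r,xy$ form a forest with at most $d$ edges. By genericity, there is a vector $u$ orthogonal to every $a_l-o$ with $u\cdot(x-y)\ne0$ for all such $x,y$. Normalize it so that $u\cdot(b-o)=1$. Choose also vectors $v_l$ with $v_l\cdot(a_j-o)=\mathbf 1_{l=j}$.

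The law of $t$ has no atoms, and $\mathbb P(E)\to\nu(o)+\nu(U)>\nu(\mathcal B)$. Hence there are eventually thresholds $0<\theta_1<\dots<\theta_r$ with
$$\mathbb P(E,\ t>\theta_l)=\nu(a_l)+\dots+\nu(a_r).$$
By (a), $\theta_r\to0$. Put $a_0=o$, $\theta_0=0$, $\theta_{r+1}=\infty$, and $u'=u+\sum_{l=1}^r\theta_lv_l$. Then $u'\to u$ and $u'\cdot(a_l-o)=\theta_l$. On $E$, the number $h=u'\cdot(m-o)$ satisfies $h/t\to1$ in probability.

By (b), with probability tending to one, $t$ lies in none of the intervals $[\theta_l/4,4\theta_l]$, $1\le l\le r$. On $E\cap\{\theta_l<t\le\theta_{l+1}\}$ we therefore have $\theta_l<h<\theta_{l+1}/2$, outside an event of vanishing probability. Among $a_0,\dots,a_r$, the unique atom nearest to $m$ in the $u'$-projection is then $a_l$. For $l=0$, the second nearest is $a_1$. All other atoms remain at projected distance bounded away from zero.

Off $E$, the output $m$ approaches an atom outside $U\cup\{o\}$. The vector $u$ separates this atom from every other one, so it remains the nearest in projection.

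Append $R^2u'u'^\top$, with $R$ sufficiently large. By Lemma 2, each $a_l\in\mathcal B$ receives limiting mass $\nu(a_l)$, and atoms outside $\mathcal B\cup\{o\}$ keep their masses. Properties (a) and (b) hold for the new sequence, with $a_1$ in place of $b$.

**Step 3 (iteration).** Split $U$ into $\lceil|U|/(d-1)\rceil$ batches of size at most $d-1$. Since $N\ge d+1$, we can choose $b\ne o$ outside the first batch. Apply Step 1, and then Step 2 to each batch. After the first batch, the current $b$ belongs to the preceding batch, so Step 2 always applies. ∎

**Proof of Theorem 1.** For $u$ outside finitely many hyperplanes, the numbers $|u\cdot(x-m_0)|$ are distinct, except that two atoms with midpoint $m_0$ always tie. By genericity there is at most one such pair $\{x,x'\}$. If it exists, take a third atom $y$. The vectors $y-m_0$ and $x-m_0$ are not parallel, so we may also require $|u\cdot(y-m_0)|<|u\cdot(x-m_0)|$.

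In either case there is a unique minimizer $o$, and Lemma 2 gives $\delta_o\in\mathcal R_2$. Lemma 3 with $U=\mathcal X\setminus\{o\}$ reaches every law with full support in the stated number of steps. The remaining laws follow by closure. ∎

### A.3 Proofs for Section 3.2 (Commutativity)

**Proof of Theorem 2.** The six segments joining the atoms have distinct directions. Theorem 1 therefore gives $\mathcal E_6=0$.

For the lower bound, put $\Lambda=\ln(1/\epsilon)$. By decreasing $c$, we may assume that $\Lambda$ is large. Fix a commuting reference and use coordinates $(a^1,a^2)$ in its eigenbasis. Let $\omega_i(a)=e^{L_i(a)-L_i(0)}$ be the odds of a rare atom $a$ against the origin. These odds bound the weight of $a$, and $\omega_0(a)=\epsilon$.

**Step 1 (drift of the odds).** Let $h(a)=\min(|a^1|,|a^2|)$. Modulo $90^\circ$, the directions of the rare atoms are $30^\circ$ apart. After relabeling atoms and permuting or reflecting axes, $a_1$ is within $15^\circ$ of the positive first axis. Then $|a_1^2|=h(a_1)$. The atoms $a_2,a_3$ have negative first coordinates and satisfy $h\ge\sin15^\circ>1/4$.

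For $0<\kappa<1$, let $\mathcal A_\kappa$ be the set of rare atoms with $h>\kappa/12$. It contains $a_2$ and $a_3$. We claim that, if $\omega_{i-1}\le\kappa^2/36$ on $\mathcal A_\kappa$, then

$$
\ln\omega_i(a)-\ln\omega_{i-1}(a)\le-(\tfrac12-\kappa)|a|_{\Delta_i}^2+g_i\cdot a
\qquad(a\in\mathcal A_\kappa). \tag{2}
$$

Write $m=m_{i-1}$. By (1), the left side equals $a^\top\Delta_im-\frac12|a|^2_{\Delta_i}+g_i\cdot a$. Since $\Delta_i$ is diagonal, it suffices to show $a^lm^l\le\kappa(a^l)^2$ for $l=1,2$.

The atoms of $\mathcal A_\kappa$ contribute to $m$ a vector of norm at most $\kappa^2/12$. If $a_1\in\mathcal A_\kappa$, this gives $|m^l|\le\kappa^2/12\le\kappa|a^l|$. Otherwise $a_1$ contributes a nonpositive amount to $a^1m^1$, and at most $\kappa/12$ to $|m^2|$. In that case $a^lm^l\le|a^l|(\kappa+\kappa^2)/12\le\kappa(a^l)^2$, because $|a^l|>1/4$. This proves (2).

**Step 2 (the first rise).** Put $\eta=1/(36\Lambda^2)$. Let $\tau$ be the first index $i<T$ at which $\omega_i(a)>\eta$ for some $a\in\mathcal A_{1/\Lambda}$, with $\tau=\infty$ if there is none. Set $Z=\max_{\mathcal A_{1/\Lambda}}\omega_\tau$ if $\tau<\infty$, and $Z=0$ otherwise.

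Fix $i$ and $a\in\mathcal A_{1/\Lambda}$. Put $s=\sum_{j\le i}|a|^2_{\Delta_j}$, which is deterministic, and $b=\frac12-1/\Lambda$. On $\{i\le\tau\}$, inequality (2) gives
$$\ln\omega_i(a)\le-\Lambda-bs+\sum_{j\le i}g_j\cdot a.$$
The last sum has law $\mathcal N(0,s)$. For $w\in[\eta,1]$, let $\Lambda'=\Lambda+\ln w\in[\Lambda/2,\Lambda]$. Since $(\Lambda'+bs)/\sqrt s\ge2\sqrt{b\Lambda'}$, the Gaussian tail bound yields

$$
\mathbb P\big(i\le\tau,\ \omega_i(a)>w\big)\le\frac{e^{-2b\Lambda'}}{2\sqrt{b\Lambda'}}\le\frac{C\epsilon}{w\sqrt\Lambda}.
$$

Sum over $i$ and $a$, and note that $Z>0$ implies $Z>\eta$. We obtain

$$
\mathbb P(Z>w)\le\frac{CT\epsilon}{\max(w,\eta)\sqrt\Lambda},\qquad0<w\le1. \tag{3}
$$

**Step 3 (escape).** Now take $\kappa=1/24$, $\beta=1-2\kappa=11/12$ and $\eta_1=\kappa^2/36$. Let $\sigma$ be the first index $i<T$ at which $\omega_i(a)>\eta_1$ for some $a\in\mathcal A_\kappa$. Since $\mathcal A_\kappa\subseteq\mathcal A_{1/\Lambda}$ and $\eta<\eta_1$, we have $\sigma\ge\tau$.

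By (2), the process $\sum_{a\in\mathcal A_\kappa}\omega_i(a)^\beta$, stopped at $\sigma$, is a nonnegative supermartingale. Optional stopping from time $\tau$, followed by (3), gives

$$
\mathbb P(\sigma<\infty)\le C\,\mathbb E\min(1,Z^\beta)
\le\frac{CT\epsilon}{\sqrt\Lambda}\int_0^1\frac{w^{\beta-1}\,dw}{\max(w,\eta)}
\le\frac{CT\epsilon\,\eta^{\beta-1}}{\sqrt\Lambda}
\le CT\epsilon\Lambda^{-1/3}.
$$

If $\sigma=\infty$, the output lies within $2\eta_1$ of the segment $[0,a_1]$. This segment is at distance $1$ from $a_2$ and from $a_3$. Every coupling of the output with $\mu$ therefore has quadratic cost at least

$$
(1-2\eta_1)^2\Big(\frac{2\epsilon}{1+3\epsilon}-CT\epsilon\Lambda^{-1/3}\Big).
$$

Since $\operatorname{tr}P=3\epsilon/(1+3\epsilon)$, this is at least $\frac12\operatorname{tr}P$ when $T\le c\Lambda^{1/3}$ and $c$ is small. ∎

### A.4 Proofs for Section 3.3 (Two Steps)

The following lemma is a form of the principle in [18].

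**Lemma 4 (Offsets).** *Let $(Z_x)$ be finitely many real random variables whose pairwise differences have no atoms. For every positive probability vector $\pi$, there are constants $b_x$ such that $x$ maximizes $Z_x+b_x$ with probability $\pi_x$.*

*Proof.* The function
$$\Psi(b)=\mathbb E\big[\max_x(Z_x+b_x)-\max_xZ_x\big]-\pi\cdot b$$
is finite, convex, and unchanged by adding a constant to all coordinates. Ties have probability zero, so $\Psi$ is differentiable, and its gradient is the vector of winning probabilities minus $\pi$. For nonconstant $b$, dominated convergence gives $\Psi(sb)/s\to\max b-\pi\cdot b>0$ as $s\to\infty$. Thus $\Psi$ attains its minimum, where the gradient vanishes. ∎

**Proof of Theorem 3.** (a) Take a sequence of increments $\Delta$ whose output laws tend to $\mu$. It has no bounded subsequence. Otherwise, by continuity, some finite increment would have output law $\mu$. But its output gives positive weight to every atom, so it never equals a vertex of $\operatorname{conv}\mathcal X$.

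Pass to a subsequence with $\Delta/\|\Delta\|\to G\ne0$. By (1), $L_1(x)/\|\Delta\|\to-\frac12|x-m_0|_G^2$ in probability. The limiting law is therefore supported on the convex hull of the atoms that minimize $|x-m_0|_G$. By convexity, every atom in that hull is itself a minimizer. Hence $|x-m_0|_G$ is constant on $\mathcal X$. The constant is positive because the vectors $x-m_0$ span $\mathbb R^d$. Rescale $G$.

(b) The stated reference has $\Delta_1=R^2G+RB$, which is positive definite for large $R$. Up to a constant,
$$L_1(x)=R\Big(\xi\cdot G^{1/2}x-\tfrac12(x-m_0)^\top B(x-m_0)\Big)+o(R).$$
By linear independence, $B$ can produce arbitrary offsets in the bracket. The output converges almost surely to the maximizer of the bracket, so Lemma 4 applies. Laws without full support follow by closure. A single step outputs only $m_0$, so $T_*=2$. ∎

Corollary 1 concerns ellipsoids centered at the sample mean, whereas (S3) concerns the origin. We pass between them with random signs and the standard second-moment calculation for spiked covariance models [26].

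**Lemma 5 (Signs hide centering).** *Let $y_1,\dots,y_n$ be the rows of an $n\times d$ matrix with independent $\mathcal N(0,I-\beta\mathbf 1\mathbf 1^\top/n)$ columns, where $0\le\beta<1$. Let $\varepsilon_j$ be independent uniform signs, and put $\ell=-\ln(1-\beta^2)$. If $d\ell=o(n)$, the law of $(\varepsilon_jy_j)_j$ is within $o(1)$ in total variation of the law of independent standard Gaussian vectors.*

*Proof.* Let $\rho$ be the average of $n$ independent signs. Gaussian integration shows that the likelihood ratio has second moment $\mathbb E(1-\beta^2\rho^2)^{-d/2}$. By convexity, $-\ln(1-\beta^2\rho^2)\le\ell\rho^2$. The second moment is therefore at most $\mathbb Ee^{d\ell\rho^2/2}\le(1-d\ell/n)^{-1/2}\to1$. ∎

**Proof of Corollary 1.** Let $z_1,\dots,z_N$ be the atoms minus their mean $m_0$. Events that depend only on the matrices $y_jy_j^\top$ are unaffected by signs, so Lemma 5 applies to them.

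Suppose $\alpha>1/4$. Choose a fixed $\gamma<1$ with $\gamma\alpha>1/4$. Apply Lemma 5 to the first $n=\lfloor\gamma N\rfloor$ vectors $z_j$, with $\beta=n/N$. By (S3), with probability tending to one they admit no fit. Theorem 3(a) gives $\mathcal E_2>0$.

Suppose $\alpha<1/4$. Apply Lemma 5 to $y_j=z_j+d^{-20}m_0$, with $n=N$ and $\beta=1-d^{-40}$. With probability tending to one, the $y_j$ have a fit $S$ as in (S3), and the map $\mathcal F_y:B\mapsto(y_j^\top By_j)_j$ on symmetric matrices has $N$-th singular value at least $d^{-6}$.

It suffices to check the last claim for independent standard Gaussian vectors. Apply (S4) to a unit normal to the span of the matrices $y_ly_l^\top$, $l\ne j$. Except with probability $CNd^{-5/2}=o(1)$, each $y_jy_j^\top$ is at distance at least $d^{-5}$ from the span of the others. The singular value is then at least $N^{-1/2}d^{-5}\ge d^{-6}$.

With probability tending to one, also $|m_0|\le1$ and $|z_j|\le2\sqrt d$ for all $j$. Then $\|\mathcal F_z-\mathcal F_y\|\le d^{-18}$. Thus $\mathcal F_z$ is onto, with $N$-th singular value at least $d^{-6}/2$, and $|\mathcal F_zS-d\mathbf 1|\le d^{-17}$. A correction of norm at most $2d^{-11}$ turns $S$ into a positive definite exact fit of the $z_j$. Theorem 3(b) applies. ∎

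### A.5 Proofs for Section 3.4 (Step Counts)

#### Proof of Theorem 4

Write $\Delta_i=F_i^2$ and $g_i=F_i\xi_i$, with $F_i$ symmetric. General references are described by $q=(T-1)d(d+1)/2$ real parameters. Commuting references are described by $q=d(d-1)/2+(T-1)d$ parameters, using finitely many Cayley charts of the orthogonal group. We show that reaching every law forces $q\ge N-1$. This needs an argument, since a low-dimensional family can have a large closure.

Let $J(\theta,\xi)$ be the atom nearest to the output for parameter $\theta$ and noise $\xi=(\xi_i)$, with ties broken in a fixed order. Recursion (1) uses only field operations and exponentials. So (S5) applies to the sets $\{(\xi,x):J(\theta,\xi)=x\}$, indexed by $\theta$.

If every law on $\mathcal X$ is reachable, the laws of $J(\theta,\cdot)$ are dense in the simplex. For small $\delta$, we can then choose $M\asymp\delta^{-(N-1)}$ parameters whose laws are pairwise at total variation distance at least $\delta$. Any two of them give different atoms with probability at least $\delta$.

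Draw $n=\lceil2\delta^{-1}\ln M\rceil$ independent copies of $\xi$. A given pair of parameters agrees on all copies with probability at most $M^{-2}$. Some draw therefore distinguishes all $M$ parameters, and (S5) gives $M=O((nN)^q)$. Letting $\delta\to0$ yields $q\ge N-1$. Both bounds follow. ∎

#### Proof of Theorem 5

Put $n=\lfloor c_0d^2/\ln^2d\rfloor$ and $k=2\lceil N/n\rceil$, where $c_0$ is a small constant fixed below. Choose the constant $c$ in the theorem so that $k\le c_0d$ for large $d$. We prove that $T_*\le k+4$.

Arrange the first $2k$ atoms into *relay pairs* $(r_j,r_j')$, with midpoints $\bar r_j$ and differences $e_j=r_j'-r_j$. Call the other atoms *ordinary*. Let $H$ be the span of the relay atoms, and let $x_\perp$ be the projection of $x$ on $H^\perp$.

Let $\alpha_j,\alpha_j'$ be the linear functionals that are dual to $r_j,r_j'$ on $H$ and vanish on $H^\perp$. Put $\sigma_j=\alpha_j+\alpha_j'$ and $\sigma_{k+1}=0$. For $1\le i\le k$, define

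$$
f_i=2(\alpha_i-\alpha_i')^2+2\sum_{j\ne i}\sigma_j^2-\sigma_{i+1}^2 .
$$

This is a positive semidefinite quadratic form. Its kernel contains $H^\perp$, $\bar r_i$, and $e_j$ for $j\ne i$. It equals $1$ on pair $i+1$, and $2$ on every other relay atom.

**Lemma 6 (Empty ellipsoids).** *With probability $1-o(1)$, the ordinary atoms can be partitioned into nonempty sets $S_1,\dots,S_k$ such that, for each $i$:*

1. *The matrices $x_\perp x_\perp^\top$, $x\in S_i$, are linearly independent.*
2. *For some $M_i\succ0$ on $H^\perp$, the form $f_i(x)+x_\perp^\top M_ix_\perp$ equals $1$ on $S_i$ and exceeds $1$ on all other ordinary atoms.*

*Proof.* Split the ordinary atoms by index into $k/2$ blocks of nearly equal size. For large $d$, each size lies between $d/2$ and $n$. Give the atoms independent uniform signs. Each block supplies two of the sets $S_i$, one for each sign.

Each estimate below fails with probability $O(d^{-10})$. There are $O(kN)=O(d^4)$ estimates in total, so a union bound covers them all. In particular, every $S_i$ is nonempty.

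Fix $i$, and let $J$ be the block containing $S_i$. Orient its signs $\varepsilon_x$ so that $S_i=\{x\in J:\varepsilon_x=1\}$. Put $d'=d-2k$ and $\gamma=K\sqrt{\ln d/d}$, where $K$ is a large absolute constant.

**Step 1 (reduction to the sphere).** The matrix of relay atoms has least singular value at least $\sqrt d/2$. Condition on these atoms. The matrix of $f_i$ then has norm at most $16/d$ and rank at most $k$, so its trace $\bar f$ is at most $1/2$. For ordinary $x$, define

$$
\theta_x=\frac{x_\perp}{|x_\perp|},\qquad
\chi_x=\frac{1-f_i(x)}{1-\bar f}\cdot\frac{d'}{|x_\perp|^2}.
$$

With $M_i=(1-\bar f)M/d'$, it suffices to find $M\succ0$ such that $\theta_x^\top M\theta_x\ge\chi_x$ for all ordinary $x$, with equality exactly on $S_i$.

By Hanson–Wright, $|\chi_x-1|\le\gamma/8$ if $K$ is large. We may therefore replace each $\chi_x$ by its clipping to this interval. The clipped variables are independent, identically distributed, and independent of the directions $\theta_x$. Their mean $\bar\chi$ satisfies $|\chi_x-\bar\chi|\le\gamma/4$.

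**Step 2 (interpolation on the block).** Let $\Theta=((\theta_x\cdot\theta_y)^2)_{x,y\in J}$. Pad the block to $n$ independent directions. Then (S2) and (S1) give
$$\Theta\succeq\tfrac12I,\qquad\Big\|\sum_{x\in J}\theta_x\theta_x^\top\Big\|\le Cn/d.$$
The first bound proves part 1. For $x\in J$, set

$$
\eta_x=\chi_x-\bar\chi-\gamma\varepsilon_x,\qquad
D_x=\sum_{y\in J}(\Theta^{-1})_{xy}\theta_y\theta_y^\top,
$$

and let $B=\sum_{x\in J}\eta_xD_x$ and $M=(\bar\chi+\gamma)I+B$. For $x\in J$ we have $\theta_x^\top B\theta_x=\eta_x$. Hence $\theta_x^\top M\theta_x=\chi_x+\gamma(1-\varepsilon_x)$, as required on $J$.

**Step 3 (positivity and the other atoms).** Given the directions, the $\eta_x$ are independent, centered, and bounded by $2\gamma$. For every unit vector $v$,
$$\sum_{x\in J}|D_xv|^2\le\|\Theta^{-1}\|^2\sum_{y\in J}(\theta_y\cdot v)^2\le Cn/d.$$
Matrix Hoeffding gives $\|B\|\le C\gamma\sqrt{n\ln d/d}\le CK\sqrt{c_0}$. Choose $c_0$ so that this is at most $1/2$. Since $\bar\chi+\gamma\ge1$, we have $M\succ0$.

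Next, $\operatorname{tr}B=\eta^\top\Theta^{-1}\mathbf 1$. Hoeffding's inequality gives $|\operatorname{tr}B|\le C\gamma\sqrt{n\ln d}\le\gamma d'/4$. For ordinary $x\notin J$, the direction $\theta_x$ is independent of $B$. Concentration on the sphere gives
$$|\theta_x^\top B\theta_x-\operatorname{tr}B/d'|\le C\sqrt{\ln d/d}\le\gamma/4.$$
Thus $\theta_x^\top M\theta_x\ge\bar\chi+\gamma/2>\chi_x$. ∎

We now fix atoms that satisfy Lemma 6 and are generic, which holds almost surely. Let $\nu$ have full support, let $U$ be the set of relay atoms, and let $o$ be an ordinary atom. Since $|U|\le d-1$, Lemma 3 reduces the theorem to showing that $\nu_U\in\mathcal R_{k+2}$.

We use one launching increment followed by $k$ stages. All increments depend on a single parameter $R$, and the driving standard Gaussians do not. Asymptotics are almost sure as $R\to\infty$, and log-weights are understood up to additive constants. A set of atoms *leads* if their log-weights exceed all others by at least a positive, possibly random, multiple of $R$.

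Before stage $i$ we maintain an event $E_i$, not depending on $R$, of probability $\nu_U(S_i\cup\dots\cup S_k)$. On $E_i$, pair $i$ leads and

$$
L(x)=-\tfrac12R^2\phi(x)+R\lambda(x)+o(R),\qquad
L(r_j')-L(r_j)=\zeta_j/R+o(1/R)\quad(j\ge i). \tag{4}
$$

Here $\phi$ is deterministic, and the random quantities $\lambda,\zeta_j$ do not depend on $R$. It follows that $\phi$ and $\lambda$ are constant on each pair $j\ge i$. The current mean on $E_i$ is

$$
m=\bar r_i+\frac{\zeta_i}{4R}e_i+o(1/R). \tag{5}
$$

**Step 1 (launch).** Let $D=\operatorname{span}(e_1,\dots,e_k)$. For every atom $x$ outside pair 1 we have $x-r_1\notin D$. Assume that $m_0$ lies in none of the affine spaces $r_1+\mathbb R(x-r_1)+D$.

These spaces have dimension $k+1<d$. As the atoms affinely span $\mathbb R^d$, the assumption excludes a null set of weights. For weights fixed in advance it holds almost surely, because $m_0$ has a density given $x$ and the relay atoms.

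Under the assumption, $r_1-m_0$ and $x-m_0$ are linearly independent modulo $D$. Choose a vector orthogonal to $D$ and to $r_1-m_0$, but to no $x-m_0$ with $x$ outside pair 1. A small perturbation within $D^\perp$ gives a vector $u$ such that $|u\cdot(x-m_0)|$ is never zero on $\mathcal X$ and is minimized exactly on pair 1.

Put $h_j=u\cdot(\bar r_j-m_0)\ne0$, and choose $v$ with
$$v\cdot e_j=h_j^{-1}\ln\big(p(r_j')/p(r_j)\big)\qquad(1\le j\le k).$$
Use the increment $ww^\top$, where $w=Ru+v/R$, with noise $\xi w$. By (1),

$$
L(r_j')-L(r_j)=\ln\frac{p(r_j')}{p(r_j)}-(w\cdot e_j)\big(w\cdot(\bar r_j-m_0)\big)+\xi\,w\cdot e_j
=\frac{\xi\,v\cdot e_j}{R}+O(R^{-2}).
$$

So (4) holds on the whole probability space $E_1$, with $\phi(x)=(u\cdot(x-m_0))^2$, and pair 1 leads.

**Step 2 (stage $i$).** Let $\mathcal C$ consist of $S_i$ and pair $i+1$, or of $S_k$ alone when $i=k$. Let $G_i$ be the matrix of the form in Lemma 6. This form equals $1$ on $\mathcal C$ and exceeds $1$ on every other atom.

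If a symmetric matrix $B$ is supported on $H^\perp$, then $x^\top Bx$ vanishes on the relay atoms. By Lemma 6, its values on $S_i$ can be prescribed freely. Choose such a matrix $B'$ so that $\phi(x)+x^\top B'x$ is constant on $\mathcal C$. Then choose $\rho$ so large that $G=\rho G_i+B'$ is positive definite on $H^\perp$, and $\phi'(x)=\phi(x)+|x|_G^2$ is minimized exactly on $\mathcal C$.

Use the increment $\Delta=R^2G+RB$, where $B$ is supported on $H^\perp$ and is chosen below. This increment is block diagonal for $H\oplus H^\perp$ and is positive semidefinite for large $R$. Its kernel contains $e_j$ for $j>i$, so the gaps within those pairs do not change. Its kernel also contains $\bar r_i$. By (1) and (5), the expansion in (4) holds on $E_i$ after the step, with $\phi'$ and

$$
\lambda'(x)=\lambda(x)+\tfrac14\zeta_i\,x^\top Ge_i+\xi\cdot G^{1/2}x-\tfrac12x^\top Bx .
$$

Here $\xi$ is a fresh standard Gaussian vector.

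Regard pair $i+1$ as a single candidate in $\mathcal C$. Distinct candidates have distinct projections on $H^\perp$, so the differences of their values of $\lambda'$ have no atoms. The candidate that maximizes $\lambda'$ leads after the step. The matrix $B$ gives arbitrary offsets, up to a common constant.

Apply Lemma 4 conditionally on $E_i$. We can choose $B$ so that each $x\in S_i$ wins on a subevent of probability $\nu_U(x)$. If $i<k$, pair $i+1$ wins on the rest of $E_i$, which we call $E_{i+1}$. This restores the invariant.

**Step 3 (delivered mass stays in place).** If a single atom $x$ leads, then $m-x$ is exponentially small in $R$. Every later increment has norm $O(R^2)$. For another atom $y$, it changes $L(y)-L(x)$ by

$$
-\tfrac12|y-x|_\Delta^2+\xi\cdot\Delta^{1/2}(y-x)+o(1)\le\tfrac12|\xi|^2+o(1).
$$

So $x$ continues to lead. After $k+1$ increments, the output converges almost surely to a random atom with law $\nu_U$. Hence $\nu_U\in\mathcal R_{k+2}$, and Lemma 3 gives $\nu\in\mathcal R_{k+4}$. Laws without full support follow by closure. ∎

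## References

[1] G.-H. Liu, A. Vahdat, D.-A. Huang, E. Theodorou, W. Nie, A. Anandkumar. I²SB: Image-to-image Schrödinger bridge. arXiv:2302.05872.

[2] F. Fallah, Y. Yang. PRISM: Principled reference identification for Schrödinger bridge models. arXiv:2608.06893.

[3] Q. Sun, H. V. Poor, W. Zhang. A Gaussian perspective for distributional discrepancy in generative diffusion models. arXiv:2601.13602.

[4] G. Li, Y. Yan. $O(d/T)$ convergence theory for diffusion probabilistic models under minimal assumptions. ICLR, 2025.

[5] M. J. Wainwright. Denoising growth complexity: Data geometry and certified schedules for diffusion sampling. arXiv:2607.26285.

[6] F. Chen, S. Chewi, C. Daskalakis, A. Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338.

[7] P. Liu, Z. M. Li, X. Cheng. Variational trajectory optimization of anisotropic diffusion schedules. arXiv:2602.19512.

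[8] T. Pang, Z. Shen, R. Zhang. Forward-evolution error analysis and adaptive design for matrix-valued diffusion models. arXiv:2608.15103.

[9] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.*, 2013.

[10] A. Montanari. Sampling, diffusions, and stochastic localization. arXiv:2305.10690.

[11] J. Saunderson, V. Chandrasekaran, P. Parrilo, A. Willsky. Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting. *SIAM J. Matrix Anal. Appl.*, 2012.

[12] T. Misiakiewicz, G. G. Wen. The sharp SAT/UNSAT phase transition in random ellipsoid fitting. arXiv:2608.10184.

[13] F. Koehler, Y. Sohn. Universality and sharp thresholds for ellipsoid fitting. arXiv:2608.27372.

[14] S. de la Cerda, A. Potechin, M. Tulsiani, J. Xu. Sharp phase transition for ellipsoid fitting. arXiv:2608.12415.

[15] A. Potechin, P. Turner, P. Venkat, A. Wein. Near-optimal fitting of ellipsoids to random points. COLT, 2023.

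[16] D. Kane, I. Diakonikolas. A nearly tight bound for fitting an ellipsoid to Gaussian random points. COLT, 2023.

[17] A. Bandeira, A. Maillard, S. Mendelson, E. Paquette. Fitting an ellipsoid to a quadratic number of random points. arXiv:2307.01181.

[18] F. Aurenhammer, F. Hoffmann, B. Aronov. Minkowski-type theorems and least-squares clustering. *Algorithmica*, 1998.

[19] R. M. Dudley. Central limit theorems for empirical measures. *Ann. Probab.*, 1978.

[20] A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.*, 1996.

[21] M. Aschenbrenner, A. Dolich, D. Haskell, D. Macpherson, S. Starchenko. Vapnik–Chervonenkis density in some theories without the independence property, I. arXiv:1109.5438.

[22] A. Onshuus, A. J. Quiroz. Metric entropy estimation using o-minimality theory. arXiv:1511.07098.

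[23] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[24] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

[25] A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 2001.

[26] A. Perry, A. Wein, A. Bandeira, A. Moitra. Optimality and sub-optimality of PCA I: Spiked random matrix models. *Ann. Statist.*, 2018.
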